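# Optimal Bayesian Strategy-Proof Facility Location without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Zampetakis and Zhang (2023) showed that a robust mean estimator is an approximately group strategy-proof mechanism for locating a facility among i.i.d. agents. Its social cost is asymptotically optimal if the distribution is symmetric. We remove the symmetry assumption and determine the optimal incentive guarantee. Consider $n$ agents, coalitions of size $k$, and all distributions on $\mathbb R^d$ whose covariance satisfies $\|\Sigma\|\le\sigma^2$ and $\operatorname{Tr}\Sigma\le R^2$. For every small $\gamma\ge\max\{k/n,16/\sqrt n\}$, we prove the following.

(i) A deterministic mechanism has expected social cost within a factor $1+\gamma$ of optimal, and no member of a coalition can gain more than a constant times
$$\min\Big\{\frac{Rk}{n},\ \sigma\sqrt{\frac kn}+\frac{R\sqrt k}{n}\Big\}+\frac{\sigma k}{\gamma n}.$$

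(ii) For all $k\ge2$ and $d\ge 2$, this bound is optimal up to an absolute constant, even among randomized mechanisms.

(iii) A single agent can already gain $\Omega(\sigma/(\gamma n))$. Thus exact Bayesian strategy-proofness is incompatible with asymptotically optimal social cost on this class.

## 1 INTRODUCTION

In strategic facility location, $n$ agents report points in $\mathbb R^d$, a mechanism places a facility, and each agent pays the distance from the facility to her true point. No money changes hands. The designer wants the total distance to be small and wants no agent to profit from lying (Moulin, 1980; Procaccia and Tennenholtz, 2013).

On the line the median meets both goals. In higher dimensions they conflict. The geometric median minimizes the total distance but can be manipulated. The coordinate-wise median is strategy-proof, but its approximation ratio tends to $\sqrt{6\sqrt3-8}\approx1.55$ as the dimension grows (Gravin and Jia, 2025). No deterministic anonymous strategy-proof mechanism does better (Jia, 2026).

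Zampetakis and Zhang (2023) ease this conflict by drawing the agents from a distribution. If the covariance satisfies $\|\Sigma\|\le\sigma^2$ and $\operatorname{Tr}\Sigma\le R^2$, they show that the median of Lugosi and Mendelson (2019) limits the gain of each member of a coalition of size $k$ to $O(r)$, where
$$r=\frac{R}{\sqrt n}+\sigma\sqrt{\frac kn}.$$
If the distribution is also centrally symmetric, the social cost is asymptotically optimal.

Both the symmetry assumption and the rate come from estimating the mean. Without symmetry the mean can be a poor location: with mass $1-p$ at one point and mass $p<1/2$ at another, it costs $2(1-p)$ times the optimum. The rate $r$ includes the sampling error of the truthful agents, which the coalition does not control. This leads to our question:

*How small can the incentive to misreport be, if the social cost must be nearly optimal for every distribution with bounded covariance?*

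### 1.1 Our Contributions

We answer the question up to constant factors. Throughout, write
$$\eta=\frac kn,\qquad \rho=\min\Big\{R\eta,\ \sigma\sqrt\eta+\frac{R\sqrt k}{n}\Big\}.\tag{1.1}$$

**Theorem 1.1** (Informal; see Theorems 4.1 and 5.2). *For $\max\{\eta,16/\sqrt n\}\le\gamma\le1$, there is a deterministic mechanism that, for every distribution with $\|\Sigma\|\le\sigma^2$ and $\operatorname{Tr}\Sigma\le R^2$, (1) has expected social cost at most $1+\gamma$ times the optimum, and (2) is Bayesian $(O(\rho+\sigma\eta/\gamma),k)$-group strategy-proof.*

Like the mechanism of Zampetakis and Zhang, ours knows only $\sigma$ and $R$ about the distribution. Theorem 1.1 strengthens their main theorem (their Theorem 1.2) in three ways.

- **Distributions.** Symmetry is not needed, and the social cost bound holds at finite $n$.
- **Incentives.** The choice $\gamma=16\sqrt\eta$ replaces the term $R/\sqrt n$ in $r$ by $\sqrt\eta\cdot R/\sqrt n$. For fixed $k,\sigma,R$, letting $\gamma\to0$ slowly reduces the gain from $O(n^{-1/2})$ to nearly $O(n^{-1})$, and the social cost is still asymptotically optimal.
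- **Probability.** The incentive bound fails with probability $e^{-\Omega(n)}$ in place of $e^{-\Omega(k)}$. It also holds in expectation, without the bounded support required in their Theorem 4.3.

Our second result shows that no term can be improved.

**Theorem 1.2** (Informal; see Theorems 3.1 and 6.1). *Let $\gamma\ge\max\{\eta,1/\sqrt n\}$ be at most a small constant. A possibly randomized mechanism with property (1) can be Bayesian $(\varepsilon,k)$-group strategy-proof on the whole class only if $\varepsilon=\Omega(\sigma\eta/\gamma)$. If $k\ge2$, it also needs $\varepsilon=\Omega(\rho)$.*

**The mechanism.** We compute a weighted mean of the reports, called the *anchor*. We then minimize the social cost plus a quadratic penalty for leaving the anchor. In high dimensions, the weights minimize the spectral norm of the weighted covariance plus a Hellinger-type penalty. This objective need not be convex, but it is strongly convex on a sublevel set. We can therefore compare the anchors of two profiles directly, without passing through the true mean.

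**The lower bound.** We show that group strategy-proofness limits how far the expected facility moves when an $O(\eta)$ fraction of the *distribution* is changed. A three-point instance and two Gaussian constructions then force it to move.

### 1.2 Related Work

**Strategy-proof facility location.** The closest work is Zampetakis and Zhang (2023), whose model and incentive notions we use. Barak (2026) studies randomized strategy-proof mechanisms in the worst case. El-Mhamdi et al. (2023) bound, asymptotically, the multiplicative gain of one agent under the geometric median. They assume a smooth density, and their bound depends on the conditioning of a Hessian. They also show that nearly collinear profiles are highly manipulable, and our three-point instance has this shape. Barak et al. (2024) bound the displacement of the geometric median under corruption by a multiple of the average cost. The principle that insensitive algorithms are approximately truthful appears in McSherry and Talwar (2007).

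**Robust statistics and stability.** Our low-dimensional anchor is a multivariate form of the estimator of Huber (1964). The high-dimensional one builds on spectral reweighting (Diakonikolas et al., 2019; Hopkins et al., 2020; Dalalyan and Minasyan, 2022). Its concentration analysis follows the duality and Gaussian rounding arguments of Depersin and Lecué (2022) and Hopkins et al. (2020). Stability through quadratic regularization is classical (Bousquet and Elisseeff, 2002). Minsker and Strawn (2023) study the distance between the geometric median and the mean.

For Gaussian data, Iverson et al. (2026) prove that $k$ changed samples can move any rate-optimal mean estimator by $\Omega(\eta+\sqrt{\eta d/n})$. They match this up to logarithms with an estimator of Chen et al. (2026). Their second term corresponds to our $R\sqrt k/n$. Our upper bound needs only second moments and loses no logarithm. Our lower bound cannot assume that the mechanism estimates the mean at the optimal rate, so it uses the fingerprinting method from differential privacy (Bun et al., 2014; Dwork et al., 2015).

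## 2 PRELIMINARIES

Let $N=\{1,\dots,n\}$ be the set of agents and $X=(x_1,\dots,x_n)$ a profile in $\mathbb R^d$, where $d\ge2$. For $K\subseteq N$ we split the profile as $(x_K,x_{-K})$. Norms are Euclidean for vectors and spectral for matrices. All asymptotic notation hides absolute constants only.

Let $\mathcal P$ be the class of distributions on $\mathbb R^d$ with $\|\Sigma\|\le\sigma^2$ and $\operatorname{Tr}\Sigma\le R^2$. The mean $\mu$ is arbitrary. We assume $0<\sigma\le R\le\sigma\sqrt d$, since otherwise one parameter can be lowered without changing the class.

### 2.1 Mechanism Design

A mechanism $f$ maps profiles measurably to points of $\mathbb R^d$. If it is randomized, expectations include its coins. We normalize the social cost as
$$F_X(y)=\frac1n\sum_{i\in N}\|x_i-y\|.$$

**Definition 2.1** (Bayesian group strategy-proofness; Zampetakis and Zhang, 2023). *A mechanism $f$ is Bayesian $(\varepsilon,k)$-group strategy-proof on $\mathcal P$ if, for every $\mathcal D\in\mathcal P$, every $K\subseteq N$ of size $k$, all $x_K,x_K'\in(\mathbb R^d)^k$ and every $i\in K$,*
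$$\mathbb E\|f(x_K,x_{-K})-x_i\|\le\mathbb E\|f(x'_K,x_{-K})-x_i\|+\varepsilon,$$
*where $x_{-K}\sim\mathcal D^{n-k}$. It is Bayesian $(\varepsilon,\delta,k)$-group strategy-proof if, for every $\mathcal D$ and $K$, with probability at least $1-\delta$ the inequality holds without expectations for all $x_K,x_K',i$ at once.*

**Definition 2.2** (approximation). *A mechanism $f$ is $(1+\gamma)$-approximate on $\mathcal P$ if, for every $\mathcal D\in\mathcal P$ and $X\sim\mathcal D^n$,*
$$\mathbb E\,F_X(f(X))\le(1+\gamma)\,\mathbb E\min_yF_X(y).$$

### 2.2 High Dimensional Medians

A *geometric median* of $X$ is a minimizer of $F_X$. Here and below, ties are broken by a fixed measurable rule.

**Definition 2.3** (proximal median). *For $m\in\mathbb R^d$ and $\tau>0$, let*
$$P_\tau(m;X)=\arg\min_y\Big\{F_X(y)+\frac{\|y-m\|^2}{2\tau}\Big\}.$$

## 3 NEAR-OPTIMAL MECHANISMS ARE NOT EXACTLY STRATEGY-PROOF

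We begin with a negative result for a single agent.

**Theorem 3.1.** *Let $1/\sqrt n\le\gamma\le10^{-4}$. If a possibly randomized mechanism is $(1+\gamma)$-approximate and Bayesian $(\varepsilon,1)$-group strategy-proof on $\mathcal P$, then $\varepsilon\ge10^{-4}\sigma/(\gamma n)$.*

Rescale so that $\sigma=1$, and take the points $A=(0,0)$, $B=(1,0)$ and $Z=(1,\sqrt3)$ in a coordinate plane. They lie in a disc of radius $1$. Hence every distribution on them belongs to $\mathcal P$, and every profile on them has $\min F_X\le1$.

Put $p=1000\gamma\le0.1$ and $\beta=1/2-0.9p$. For $t\in[0,p]$, let $\mathcal D_t$ have masses
$$\beta+0.8p\ \text{ at }A,\qquad\beta+t\ \text{ at }B,\qquad p-t\ \text{ at }Z.$$

**Lemma 3.2.** *If $f$ is $(1+\gamma)$-approximate on $\mathcal P$, then $\mathbb E\|f(X)-A\|\le0.07$ under $\mathcal D_0$, and $\mathbb E\|f(X)-B\|\le0.07$ under $\mathcal D_p$.*

*Proof.* Write $F_t(y)=\mathbb E_{x\sim\mathcal D_t}\|x-y\|$. Linearizing the distances to $B$ and $Z$ at $A$ gives
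$$F_0(y)-F_0(A)\ge(\beta+0.8p)\|y\|-\langle\beta B+pZ/2,\,y\rangle\ge0.2p\|y-A\|,$$
because $\|\beta B+pZ/2\|^2=\beta^2+\beta p+p^2\le(\beta+0.6p)^2$. The triangle inequality gives $F_p(y)-F_p(B)\ge0.2p\|y-B\|$.

Let $(t,Y)$ be $(0,A)$ or $(p,B)$, and draw $X\sim\mathcal D_t^n$. Let $\xi$ be the $\ell_1$ distance between the empirical and true masses. Then $\mathbb E\xi\le\sqrt{3/n}$, and $F_X-F_t$ is $\xi$-Lipschitz. The excess cost $e=F_X(f(X))-\min F_X$ has mean at most $\gamma$.

If $\xi\le0.1p$, then $e\ge0.1p\|f(X)-Y\|$. In every case, $\|f(X)-Y\|\le F_X(f(X))+F_X(Y)\le e+3$. By Markov's inequality,
$$\mathbb E\|f(X)-Y\|\le\frac{10\gamma}{p}+3\Pr[\xi>0.1p]\le\frac{(10+30\sqrt3)\gamma}{p}\le0.07.\qquad\square$$

*Proof of Theorem 3.1.* The function $U(t)=\mathbb E_{X\sim\mathcal D_t^n}\|f(X)-Z\|$ is a polynomial in $t$. An agent at $Z$ gains at most $\varepsilon$ by reporting $B$, so
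$$U'(t)=\sum_{i\in N}\mathbb E\big[\|f(B,x_{-i})-Z\|-\|f(Z,x_{-i})-Z\|\big]\ge-n\varepsilon.$$
Lemma 3.2 gives $U(0)-U(p)\ge2-\sqrt3-0.14>0.1$. Hence $np\varepsilon\ge0.1$. $\square$

## 4 APPROXIMATE BAYESIAN STRATEGY-PROOFNESS FROM A STABLE ANCHOR

In Sections 4 and 5 we assume
$$1\le k\le n/1000,\qquad\max\{\eta,16/\sqrt n\}\le\gamma\le1.$$
Set
$$s=8000\Big(\sigma+\frac R{\sqrt n}\Big),\qquad L=s\sqrt n,\qquad\tau=\frac{C_0}{\gamma}\Big(\sigma+\frac Rn\Big),$$
where $C_0$ is an absolute constant fixed in Section 5.

### 4.1 The Mechanism

There is one anchor for each term of the minimum in (1.1).

**Huber anchor.** Let $b=80R$. Let $\phi(t)=t^2/2$ for $t\le b$, and $\phi(t)=bt-b^2/2$ for $t>b$. The anchor $m$ minimizes $\frac1n\sum_i\phi(\|x_i-m\|)$, and its weights are $w_i=\min\{1,b/\|x_i-m\|\}$. It is *accepted* if $\sum_iw_i\ge3n/4$.

**Spectral anchor.** On $\mathbb R^n$ we use the inner product $\langle u,u'\rangle_n=\frac1n\sum_iu_iu_i'$ and its norm $\|\cdot\|_n$. For $u\in[0,1]^n$ and $y\in\mathbb R^d$, let $W(u,y)$ be the matrix with rows $u_i(x_i-y)^\top/\sqrt n$. Define
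$$J(u,y)=\|\mathbf 1-u\|_n^2+\frac{\|W(u,y)\|^2}{s^2},\qquad J(u)=\min_yJ(u,y).$$
For $u\neq0$, put $m(u)=\sum_iu_i^2x_i/\sum_iu_i^2$. We have
$$W(u,y)^\top W(u,y)=W(u,m(u))^\top W(u,m(u))+\|u\|_n^2\,(y-m(u))(y-m(u))^\top,$$
and therefore
$$J(u)=J(u,m(u)),\qquad J(u,y)\le J(u)+\|y-m(u)\|^2/s^2.\tag{4.1}$$
Let $u$ minimize $J$ over $[0,1]^n$. The anchor is $m=m(u)$, and its weights are $w_i=u_i^2$. It is *accepted* if $J(u)\le1/200$. Appendix C shows how to compute it by convex programming.

An accepted anchor of either kind has $w\in[0,1]^n$ and
$$m=\frac{\sum_iw_ix_i}{\sum_iw_i},\qquad\sum_iw_i\ge\frac{3n}4,\qquad w_i\|x_i-m\|\le L\ \text{ for all }i.\tag{4.2}$$
For the Huber anchor, this follows from the first-order condition and $b\le L$. For the spectral anchor, it follows from $\|u\|_n\ge7/8$ and $\|W(u,m)\|\le s$.

> **Algorithm 1: Mechanism ANCHORED-MEDIAN**
>
> **Input:** a profile $X$ and parameters $k,\gamma,\sigma,R$.
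>
> 1. If $\rho=R\eta$, compute the Huber anchor $m$. Otherwise compute the spectral anchor $m$.
> 2. If the anchor is accepted, return $P_\tau(m;X)$.
> 3. Otherwise return a geometric median of $X$.

**Theorem 4.1** (strategy-proofness). *For some $\varepsilon=O(\rho+\sigma\eta/\gamma)$, Algorithm 1 is Bayesian $(\varepsilon,k)$-group strategy-proof and Bayesian $(\varepsilon,e^{-\Omega(n)},k)$-group strategy-proof on $\mathcal P$.*

We first show that a coalition can barely move the anchor. We then pass from the anchor to the facility.

### 4.2 Stability of the Anchor

The key fact is that $J$ is strongly convex where it is small.

**Lemma 4.2.** *Suppose $J(u),J(u')\le1/64$, and let $\Delta=\|u-u'\|_n$. Then*
$$\|m(u)-m(u')\|\le\frac{s\Delta}3,\qquad J\Big(\frac{u+u'}2\Big)\le\frac{J(u)+J(u')}2-\frac{\Delta^2}5.$$

*Proof.* Write $m=m(u)$ and $W=W(u,m)$, and define $m',W'$ likewise. The hypothesis gives $\|W\|,\|W'\|\le s/8$ and $\|\mathbf 1-u\|_n,\|\mathbf 1-u'\|_n\le1/8$. Thus $\Delta\le1/4$. Since $u_iu_i'\ge u_i+u_i'-1$, we also have $\langle u,u'\rangle_n\ge3/4$.

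By the definition of the weighted means, $W^\top u=0$ and $W'^\top u'=0$. Hence
$$\frac1{\sqrt n}(W+W')^\top(u-u')=\frac1{\sqrt n}\big(W'^\top u-W^\top u'\big)=\langle u,u'\rangle_n\,(m-m').$$
The left side has norm at most $s\Delta/4$, which proves the first claim.

Let $\bar u=(u+u')/2$ and $\bar m=(m+m')/2$. Comparing rows shows that
$$W(\bar u,\bar m)=\frac{W+W'}2+\frac{(u-u')(m-m')^\top}{4\sqrt n}.$$
The first summand has norm at most $s/8$, and the second has norm at most $s\Delta^2/12$. Therefore
$$\|W(\bar u,\bar m)\|^2\le\frac{\|W\|^2+\|W'\|^2}2+s^2\Big(\frac{\Delta^2}{48}+\frac{\Delta^4}{144}\Big).$$
The parallelogram law gives
$$\|\mathbf 1-\bar u\|_n^2=\frac{\|\mathbf 1-u\|_n^2+\|\mathbf 1-u'\|_n^2}{2}-\frac{\Delta^2}4.$$
The second claim follows from $J(\bar u)\le J(\bar u,\bar m)$ and $\frac14-\frac1{48}-\frac1{2304}\ge\frac15$. $\square$

The truthful agents alone place the problem in this region, as we prove in Appendix A.

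**Lemma 4.3.** *Let $\mathcal D\in\mathcal P$ and $|K|=k$. With probability $1-e^{-\Omega(n)}$ over $x_{-K}$, some $u\in[0,1]^n$ that vanishes on $K$ has $J(u)\le1/200$.*

**Lemma 4.4** (stability). *Let $\mathcal D\in\mathcal P$ and $|K|=k$. With probability $1-e^{-\Omega(n)}$ over $x_{-K}$, the anchor in Algorithm 1 is accepted for every $x_K$, and the anchors for any two choices of $x_K$ are within $O(\rho)$ of each other.*

*Proof.* *Spectral anchor.* Let $u^\circ$ minimize $J$ among vectors in $[0,1]^n$ that vanish on $K$. This restricted problem does not involve $x_K$, so neither do $J(u^\circ)$ and $m(u^\circ)$. By Lemma 4.3 we may assume $J(u^\circ)\le1/200$.

Fix any $x_K$, and let $u$ be the unrestricted minimizer. Then $J(u)\le J(u^\circ)$, so the anchor is accepted. Setting the coordinates of $u$ in $K$ to zero raises $\|\mathbf 1-u\|_n^2$ by at most $\eta$. It does not raise $\|W(u,y)\|$ for any $y$. Hence $J(u^\circ)\le J(u)+\eta$, and Lemma 4.2 gives
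$$J(u)\le J\Big(\frac{u+u^\circ}2\Big)\le J(u)+\frac\eta2-\frac{\|u-u^\circ\|_n^2}5.$$
So $\|u-u^\circ\|_n^2\le5\eta/2$, and thus $\|m(u)-m(u^\circ)\|\le s\sqrt\eta$. Any two anchors are therefore within $2s\sqrt\eta=O(\sigma\sqrt\eta+R\sqrt k/n)$.

*Huber anchor.* A sample lies within $b/8=10R$ of $\mu$ with probability at least $0.99$. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ at least $0.9n$ agents outside $K$ do so.

On the ball $\|y-\mu\|\le b/4$, the loss of each such agent is $\|y-x_i\|^2/2$. Every other loss is convex and has gradient of norm at most $b$. On the boundary of the ball, the outward derivative of the objective is thus at least $0.9b/8-0.1b>0$. So all minimizers lie in the ball, whatever $x_K$ is. In particular, at least $0.9n$ weights equal $1$, and the anchor is accepted.

The objective is $0.9$-strongly convex on the ball, and changing $x_K$ changes its gradient by at most $2b\eta$. The minimizer therefore moves by at most $2b\eta/0.9=O(R\eta)$. $\square$

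We also need a crude bound that holds on every profile.

**Lemma 4.5.** *Let $|K|\le n/1000$ and $V_K=\frac1n\sum_{i\notin K}\|x_i-\mu\|$. An accepted anchor lies within $12V_K+2L$ of $\mu$. Every geometric median lies within $27V_K$ of $\mu$.*

*Proof.* The set $I=\{i\notin K:\|x_i-\mu\|\le12V_K\}$ has size $\alpha n$ with $\alpha\ge0.9$. By (4.2), some $i\in I$ has $w_i\ge1/2$, and then $\|x_i-m\|\le2L$. This proves the first claim. A geometric median $y$ satisfies
$$0\ge F_X(y)-F_X(\mu)\ge\alpha(\|y-\mu\|-24V_K)-(1-\alpha)\|y-\mu\|.$$
Hence $\|y-\mu\|\le24\alpha V_K/(2\alpha-1)\le27V_K$. $\square$

### 4.3 From Anchors to Mechanisms

The following standard properties of the proximal step hold for any anchor.

**Lemma 4.6.** *Let $X$ and $X'$ differ in at most $k$ entries, and let $y=P_\tau(m;X)$ and $y'=P_\tau(m';X')$. Then*

1. $\|y-m\|\le\tau$;
2. $\|y-y'\|\le\|m-m'\|+2\tau\eta$;
3. $F_X(y)\le F_X(z)+\|z-m\|^2/(2\tau)$ *for every* $z$.

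*Proof.* Optimality gives $m-y=\frac\tau n\sum_ig_i$, where $g_i$ is a subgradient of $\|\cdot-x_i\|$ at $y$. Since $\|g_i\|\le1$, the first claim follows.

Write $m'-y'=\frac\tau n\sum_ig_i'$ in the same way. The product $\langle g_i-g_i',y-y'\rangle$ is nonnegative if $x_i=x_i'$, and is at least $-2\|y-y'\|$ otherwise. Thus
$$\langle m-m',y-y'\rangle-\|y-y'\|^2\ge-2\tau\eta\|y-y'\|,$$
which gives the second claim. The third follows from Definition 2.3. $\square$

*Proof of Theorem 4.1.* The gain of an agent is at most the distance by which the facility moves. On the event of Lemma 4.4, Lemma 4.6 bounds this distance by $O(\rho)+2\tau\eta$. Since $\eta\le\gamma$ and $R/n\le\rho$, we have $\tau\eta\le C_0(\sigma\eta/\gamma+\rho)$. This proves the high-probability statement.

On every profile, Lemmas 4.5 and 4.6 place the facility within $27V_K+2L+\tau$ of $\mu$. This quantity does not depend on $x_K$. Its second moment is $O(R^2n)$, because $\mathbb EV_K^2\le R^2$ and $L,\tau=O(R\sqrt n)$. By Cauchy–Schwarz, the failure event contributes $O(R\sqrt n\,e^{-\Omega(n)})=O(R/n)$ to the expected movement. $\square$

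## 5 SOCIAL COST ANALYSIS WITHOUT SYMMETRY

Fix $\mathcal D\in\mathcal P$. Let $y^*$ minimize $\mathbb E_{x\sim\mathcal D}\|x-y\|$, and let $a$ be the minimum value. Jensen's inequality gives $\|y^*-\mu\|\le a$, so $\mathbb E\|x-\mu\|\le2a$. Under symmetry one could take $y^*=\mu$. The first inequality below takes the place of that identity.

**Lemma 5.1.** *We have $\|y^*-\mu\|^2\le4\sigma a$. Moreover, $\mathbb E\min F_X\ge(1-4/\sqrt n)\,a$ for $X\sim\mathcal D^n$.*

*Proof.* Translate so that $y^*=0$. By optimality there is a map $g$ with $\|g\|\le1$, $g(x)=x/\|x\|$ for $x\ne0$, and $\mathbb Eg(x)=0$.

Let $\Delta=\|\mu\|\le a$. The first claim is immediate if $\Delta\le4\sigma$, so assume $\Delta>4\sigma$ and put $v=\mu/\Delta$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ both $\langle x,v\rangle\ge\Delta/2$ and $\|x\|\le4a$ hold. In that case $\langle g(x),v\rangle\ge\Delta/(8a)$. Moreover, $\langle g(x),v\rangle$ can be negative only when $\langle x,v\rangle\le0$, which has probability at most $\sigma^2/\Delta^2$. Hence
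$$0=\mathbb E\langle g(x),v\rangle\ge\frac\Delta{16a}-\frac{\sigma^2}{\Delta^2}.$$
So $\Delta^2\le16\sigma^2a/\Delta\le4\sigma a$.

For the second claim, let $\bar g=\frac1n\sum_ig(x_i)$. Every $y$ satisfies $F_X(y)\ge F_X(0)-\langle\bar g,y\rangle$. A geometric median $y$ also satisfies $\|y\|\le F_X(y)+F_X(0)\le2F_X(0)$. Thus
$$\min F_X\ge F_X(0)\,(1-2\|\bar g\|).$$
Finally, $\mathbb E[\|\bar g\|\mid x_i]\le1/n+\sqrt{n-1}/n\le2/\sqrt n$ for each $i$. Therefore $\mathbb E[\|\bar g\|F_X(0)]\le2a/\sqrt n$. $\square$

**Theorem 5.2** (social cost). *If $C_0$ is a sufficiently large absolute constant, Algorithm 1 is $(1+\gamma)$-approximate on $\mathcal P$.*

*Proof.* Translate coordinates so that $\mu=0$, and let $\mathcal A$ be the event that the anchor is accepted. On $\mathcal A$, (4.2) and Lemma 4.5 give
$$w_i\|x_i\|\le L+\|m\|\le3L+12V_{\{i\}}.$$
Expanding the square of the weighted mean in (4.2), we obtain
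$$\|m\|^2\,\mathbf 1_{\mathcal A}\le\frac2{n^2}\Big(\sum_{i\ne j}|\langle x_i,x_j\rangle|+\sum_i(3L+12V_{\{i\}})\|x_i\|\Big).$$
For $i\ne j$, conditioning on $x_i$ shows that $\mathbb E|\langle x_i,x_j\rangle|\le\sigma\,\mathbb E\|x_i\|\le2\sigma a$. The variable $V_{\{i\}}$ is independent of $x_i$ and has mean at most $R$. Therefore
$$\mathbb E\big[\|m\|^2\mathbf 1_{\mathcal A}\big]\le4a\Big(\sigma+\frac{3L+12R}n\Big)=O\big((\sigma+R/n)\,a\big).$$

On $\mathcal A$, apply the third claim of Lemma 4.6 with $z=y^*$. Outside $\mathcal A$, the output costs at most $F_X(y^*)$. Together with Lemma 5.1, this gives
$$\mathbb EF_X(f(X))\le a+\frac{\|y^*\|^2+\mathbb E[\|m\|^2\mathbf 1_{\mathcal A}]}{\tau}\le\big(1+O(\gamma/C_0)\big)\,a.$$
Choose $C_0$ so that the right side is at most $(1+\gamma/4)a$. Since $\gamma\ge16/\sqrt n$, Lemma 5.1 also gives $\mathbb E\min F_X\ge(1-\gamma/4)a$. The theorem follows from $1+\gamma/4\le(1+\gamma)(1-\gamma/4)$. $\square$

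## 6 A MATCHING LOWER BOUND FOR COALITIONS

**Theorem 6.1** (optimality). *There is an absolute constant $c>0$ with the following property. Let $k\ge2$ and $\max\{\eta,1/\sqrt n\}\le\gamma\le c$. If a possibly randomized mechanism $f$ is $(1+\gamma)$-approximate and Bayesian $(\varepsilon,k)$-group strategy-proof on $\mathcal P$, then $\varepsilon=\Omega(\rho+\sigma\eta/\gamma)$.*

Take $c\le10^{-4}$ and fix such a mechanism. Since $\|f(X)-\mu\|\le F_X(f(X))+F_X(\mu)$, every $\mathcal D\in\mathcal P$ satisfies
$$\mathbb E_{X\sim\mathcal D^n}\|f(X)-\mu\|\le3\sqrt{\operatorname{Tr}\Sigma}.\tag{6.1}$$
In particular, the expected facility $T(\mathcal D)=\mathbb E_{X\sim\mathcal D^n}f(X)$ is well defined.

### 6.1 Stability from Strategy-Proofness

**Lemma 6.2.** *Let $\mathcal D\in\mathcal P$ and $|S|\le k$. For any reports $z_S$,*
$$\big\|\mathbb E_{x_{-S}\sim\mathcal D^{n-|S|}}f(z_S,x_{-S})-T(\mathcal D)\big\|\le2\varepsilon.$$

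*Proof.* Choose $K\supseteq S$ of size $k$, and put $h(z)=\mathbb Ef(z,x_{-K})$. By (6.1), $f(z,x_{-K})$ is integrable for some $z$. Using that $z$ as a misreport in Definition 2.1 shows that it is integrable for every $z$.

Fix a unit vector $v$, and let two members of $K$ have true locations $tv$ and $-tv$. Their costs always sum to at least $2t$. Apply Definition 2.1 to the first member with misreport $z$, and to the second with misreport $z'$. This gives
$$2t\le\mathbb E\|f(z,x_{-K})-tv\|+\mathbb E\|f(z',x_{-K})+tv\|+2\varepsilon.$$
As $t\to\infty$, dominated convergence yields $\langle h(z)-h(z'),v\rangle\le2\varepsilon$. So the range of $h$ has diameter at most $2\varepsilon$. Both vectors in the statement are averages of values of $h$. $\square$

Next we perturb the distribution. The number of affected agents is then random and may exceed $k$. A Taylor expansion handles this difficulty.

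**Lemma 6.3.** *Let $0<\lambda\le\eta/6$. Suppose that $\mathcal Q_t=(1-t)\mathcal Q+t\delta_z$ belongs to $\mathcal P$ for all $t\in[0,\lambda]$. Then $\|T(\mathcal Q_\lambda)-T(\mathcal Q)\|\le6\varepsilon$.*

*Proof.* For a family of vectors $(c_S)_{S\subseteq N}$, define
$$B_c(t)=\sum_{S\subseteq N}t^{|S|}(1-t)^{n-|S|}c_S.$$
This polynomial is the diagonal of a multi-affine function, so
$$\frac{B_c^{(k)}(t)}{k!}=\sum_{|K|=k}\ \sum_{I\subseteq K}(-1)^{k-|I|}\,\mathbb E\,c_{I\cup S_t},\tag{6.2}$$
where $S_t$ contains each element of $N\setminus K$ independently with probability $t$.

Let $c_S+T(\mathcal Q)$ be the expected facility when the agents in $S$ report $z$ and the others are drawn from $\mathcal Q$. It is finite by (6.1) applied to $\mathcal Q_\lambda$. Then $B_c(t)=T(\mathcal Q_t)-T(\mathcal Q)$. Lemma 6.2 for $\mathcal Q_t$, averaged over the reports of $K$, shows that each $\mathbb E\,c_{I\cup S_t}$ is within $2\varepsilon$ of $B_c(t)$. The signs in each inner sum of (6.2) add up to zero. Hence (6.2) has norm at most $2\varepsilon\,2^k\binom nk$ on $[0,\lambda]$.

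Now let $c'_S=c_S$ for $|S|<k$, and $c'_S=0$ otherwise. Lemma 6.2 gives $\|c'_S\|\le2\varepsilon$ for all $S$. Thus $\|B_{c'}(\lambda)\|\le2\varepsilon$, and (6.2) obeys the same bound for $c'$ as for $c$. The polynomial $B_c-B_{c'}$ is divisible by $t^k$, so Taylor's theorem gives
$$\|B_c(\lambda)-B_{c'}(\lambda)\|\le4\varepsilon\binom nk(2\lambda)^k\le4\varepsilon\,(2e\lambda/\eta)^k\le4\varepsilon.\qquad\square$$

### 6.2 Three Hard Families

We use the following form of the fingerprinting lemma. Appendix B gives a proof.

**Lemma 6.4.** *Let $z_1,\dots,z_M$ be i.i.d. from $\mathcal N(\theta,\nu^2I_q)$. Let $\hat\theta$ be a possibly randomized estimator such that*
$$\sup_\theta\mathbb E_\theta\Big[\|\hat\theta-\theta\|\Big(1+\sum_j\|z_j-\theta\|\Big)\Big]<\infty.$$
*Then some $\theta\in\mathbb R^q$ satisfies $\sum_j\mathbb E_\theta\langle\hat\theta-\theta,z_j-\theta\rangle\ge q\nu^2/2$.*

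*Proof of Theorem 6.1.* Since $\rho\le R\sqrt k/n+\min\{R\eta,\sigma\sqrt\eta\}$, it suffices to prove three bounds.

**Three points: $\varepsilon=\Omega(\sigma\eta/\gamma)$.** Take the distributions $\mathcal D_t$ of Section 3, scaled by $\sigma$. Lemma 3.2 gives $\|T(\mathcal D_0)-T(\mathcal D_p)\|\ge0.86\sigma$.

Split $[0,p]$ into $\lceil6p/\eta\rceil\le6001\gamma/\eta$ intervals of equal length $\lambda\le\eta/6$. The distributions at the two ends of an interval have the form $(1-\lambda)\mathcal Q+\lambda\delta_Z$ and $(1-\lambda)\mathcal Q+\lambda\delta_B$, where $\mathcal Q$ is supported on the three points. By Lemma 6.3, $T$ changes by at most $12\varepsilon$ across each interval. Summing over the intervals proves the bound.

**One Gaussian: $\varepsilon=\Omega(R\sqrt k/n)$.** Let $\nu^2=R^2/(2d)$ and $\mathcal D=\mathcal N(\theta,\nu^2I_d)$. Both $\mathcal D$ and $\mathcal D'=\mathcal N(\theta,2\nu^2I_d)$ belong to $\mathcal P$. The density of $\mathcal D^n$ relative to $\mathcal D'^n$, multiplied by $1+\sum_i\|x_i-\theta\|$, is bounded uniformly in $X$ and $\theta$. So (6.1) for $\mathcal D'$ verifies the hypothesis of Lemma 6.4 for $\hat\theta=f$.

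Take the resulting $\theta$, and let $K$ index the $k$ largest summands. By Lemma 6.2,
$$\frac{\eta R^2}4\le\mathbb E\Big\langle\mathbb E[f(X)\mid x_K]-T(\mathcal D),\ \sum_{i\in K}(x_i-\theta)\Big\rangle\le2\varepsilon R\sqrt{k/2}.$$
Hence $\varepsilon\ge R\sqrt k/(6n)$.

**Random atoms: $\varepsilon=\Omega(\min\{R\eta,\sigma\sqrt\eta\})$.** Let
$$M=\lceil6/\eta\rceil,\qquad q=\min\{M,\lfloor R^2/\sigma^2\rfloor\},\qquad\nu=\sigma/4.$$
Then $1\le q\le d$, and we regard $\mathbb R^q$ as a subspace of $\mathbb R^d$. Every distribution on $\mathbb R^q$ with $\|\Sigma\|\le\sigma^2$ belongs to $\mathcal P$.

For a tuple $z$ of points in $\mathbb R^q$, let $\mathcal U_z$ be its uniform distribution and $\bar z$ its mean. If $\mathcal U_z\in\mathcal P$, let $\hat\theta(z)$ be the projection of $T(\mathcal U_z)$ onto $\mathbb R^q$. Otherwise let $\hat\theta(z)=\bar z$. By (6.1), we always have
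$$\|\hat\theta(z)-\bar z\|\le3\sigma\sqrt q.\tag{6.3}$$
Thus Lemma 6.4 applies to $z=(z_1,\dots,z_M)$. For the resulting $\theta$, the independence of $z_j$ and $z_{-j}$ gives
$$\frac{q\sigma^2}{32}\le\sum_{j=1}^M\mathbb E\big\langle\hat\theta(z)-\hat\theta(z_{-j}),\,z_j-\theta\big\rangle.\tag{6.4}$$

An $M\times q$ standard Gaussian matrix has norm greater than $\sqrt M+\sqrt q+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). So the event
$$\mathcal E=\Big\{\Big\|\sum_j(z_j-\theta)(z_j-\theta)^\top\Big\|\le\frac{9M\sigma^2}{16}\Big\}$$
fails with probability at most $e^{-M/2}$.

On $\mathcal E$, every distribution on the points $z_j$ with all masses at most $1/(M-1)$ belongs to $\mathcal P$. This includes the segment from $\mathcal U_{z_{-j}}$ to $\mathcal U_z$. Lemma 6.3 with $\lambda=1/M$ then gives $\|\hat\theta(z)-\hat\theta(z_{-j})\|\le6\varepsilon$.

In every case, (6.3) bounds the same distance by $6\sigma\sqrt q+\|z_j-\bar z_{-j}\|/M$. The product of this bound with $\|z_j-\theta\|$ has second moment $O(q^2\sigma^4)$. Applying Cauchy–Schwarz outside $\mathcal E$, we deduce from (6.4) that
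$$\frac{q\sigma^2}{32}\le\frac32M\varepsilon\sigma\sqrt q+O\big(Me^{-M/4}q\sigma^2\big).$$
Since $M\ge6/c$, the last term is at most $q\sigma^2/64$ when $c$ is small enough. Hence
$$\varepsilon\ge\frac{\sigma\sqrt q}{96M}=\Omega(\min\{R\eta,\sigma\sqrt\eta\}).\qquad\square$$

## 7 CONCLUSION

For coalitions of size $k\ge2$ and $\max\{k/n,16/\sqrt n\}\le\gamma\le c$, the smallest incentive to misreport that is compatible with a $(1+\gamma)$-approximation under bounded covariance is $\Theta(\rho+\sigma k/(\gamma n))$. A deterministic mechanism attains it, with no symmetry assumption. Three questions remain open.

- For $k=1$, our bounds are $\Omega(\sigma/(\gamma n))$ and $O(R/n+\sigma/(\gamma n))$. They match when $R=O(\sigma/\gamma)$, and in particular in every fixed dimension. Is the term $R/n$ needed?
- What is the trade-off when $\gamma$ is smaller than $k/n$ or the sampling scale $1/\sqrt n$?
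- Can the same rate be attained without knowing $\sigma$ and $R$?

## References

Z. Barak. Facility location mechanism design: Breaking the deterministic barrier. arXiv:2605.24750, 2026.

Z. Barak, A. Gupta, and I. Talgam-Cohen. MAC advice for facility location mechanism design. In *NeurIPS*, 2024.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

S. Chen, J. Ding, M. Majid, and W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. In *STOC*, 2026.

A. S. Dalalyan and A. Minasyan. All-in-one robust estimator of the Gaussian mean. *Annals of Statistics*, 50(2), 2022.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

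J. Depersin and G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Annals of Statistics*, 50(1), 2022.

I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *SIAM Journal on Computing*, 48(2), 2019.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

E.-M. El-Mhamdi, S. Farhadkhani, R. Guerraoui, and L.-N. Hoang. On the strategyproofness of the geometric median. In *AISTATS*, 2023.

N. Gravin and J. Jia. Approximation guarantees of median mechanism in $\mathbb R^d$. In *STOC*, 2025.

S. B. Hopkins, J. Li, and F. Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. In *NeurIPS*, 2020.

P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35(1), 1964.

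V. Iverson, G. Kamath, A. Mouzakis, and A. Smith. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860, 2026.

J. Jia. Strategyproof aggregation in Euclidean spaces: Rigidity and median optimality. arXiv:2609.19394, 2026.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics*, 47(2), 2019.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

S. Minsker and N. Strawn. The geometric median and applications to robust mean estimation. arXiv:2307.03111, 2023.

H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 35(4), 1980.

A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 1(4), 2013.

M. Zampetakis and F. Zhang. Bayesian strategy-proof facility location via robust estimation. In *AISTATS*, PMLR 206:4196–4208, 2023.

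## A Proof of Lemma 4.3

All sums in this appendix run over $i\notin K$. Put $z_i=(x_i-\mu)/s$ and
$$\Psi=\sup_{\|v\|=1}\frac1n\sum_i\min\{1,|\langle z_i,v\rangle|\}.$$
Each summand has mean at most $\sigma/s$. Let $\zeta_i$ be independent random signs. Symmetrization and the contraction inequality for $1$-Lipschitz functions (Ledoux and Talagrand, 1991) give
$$\mathbb E\Psi\le\frac\sigma s+\frac2n\,\mathbb E\Big\|\sum_i\zeta_iz_i\Big\|\le\frac{\sigma+2R/\sqrt n}s\le\frac1{4000}.$$
Changing one sample changes $\Psi$ by at most $1/n$. By the bounded differences inequality, $\Psi\le1/2000$ with probability $1-e^{-\Omega(n)}$.

Given $w\in[0,1]^{N\setminus K}$, take $u_i=\sqrt{w_i}$ outside $K$ and $u_i=0$ on $K$. We use $J(u)\le J(u,\mu)$ and $(1-\sqrt{w_i})^2\le1-w_i$. Let $Q$ range over positive semidefinite matrices of trace $1$. The minimax theorem for bi-affine functions gives
$$\min_{u:\,u_K=0}J(u)\le\eta+\min_w\max_Q\frac1n\sum_i\big(1-w_i+w_i\,z_i^\top Qz_i\big)=\eta+\max_Q\frac1n\sum_i\min\{1,z_i^\top Qz_i\}.$$

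Fix $Q$ and let $G\sim\mathcal N(0,Q)$. A standard normal variable has absolute value at least $1$ with probability greater than $1/4$. Hence, for every $z$,
$$\min\{1,z^\top Qz\}\le4\,\mathbb E_G\min\{1,|\langle z,G\rangle|\}\le4\,\mathbb E_G\Big[\max\{1,\|G\|\}\,\min\Big\{1,\frac{|\langle z,G\rangle|}{\|G\|}\Big\}\Big].$$
Since $\mathbb E\max\{1,\|G\|\}\le2$, the maximum over $Q$ is at most $8\Psi$. On the event $\Psi\le1/2000$, we conclude that
$$\min_{u:\,u_K=0}J(u)\le\frac1{1000}+\frac8{2000}=\frac1{200}.\qquad\square$$

## B Proof of Lemma 6.4

Draw $\theta\sim\mathcal N(0,t^2I_q)$, and let
$$S=\frac1{\nu^2}\sum_j(z_j-\theta)-\frac\theta{t^2}.$$
The posterior mean of $\theta$ is $(\sum_jz_j/\nu^2)/(M/\nu^2+1/t^2)$, so $\mathbb E[S\mid z_1,\dots,z_M]=0$. The hypothesis makes $\|\hat\theta\|\,\|S\|$ integrable, and therefore $\mathbb E\langle\hat\theta,S\rangle=0$. Also, $\mathbb E\langle\theta,S\rangle=-q$. Subtracting gives
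$$\frac1{\nu^2}\sum_j\mathbb E\langle\hat\theta-\theta,z_j-\theta\rangle=q+\frac{\mathbb E\langle\hat\theta-\theta,\theta\rangle}{t^2}.$$
The last term has absolute value at most $(\sqrt q/t)\sup_\theta\mathbb E_\theta\|\hat\theta-\theta\|$. For large $t$ the right side exceeds $q/2$, so some $\theta$ satisfies the claim. $\square$

## C Computing the Spectral Anchor

Our theorems concern the exact mechanism. The Huber anchor, the proximal median and the geometric median are solutions of convex programs. We show that an accepted spectral anchor can be found to any accuracy by solving logarithmically many convex programs. As in Dalalyan and Minasyan (2022), we alternate between the weights and the center:
$$u^{t+1}=\arg\min_{u\in[0,1]^n}J(u,m(u^t)).$$
Each step is a convex program, because $W(u,y)$ is linear in $u$.

Suppose $J(u^t)\le1/64$. Let $u^*$ minimize $J$, and put $\Delta=\|u^t-u^*\|_n$ and $\bar u=(u^t+u^*)/2$. Lemma 4.2 gives $J(\bar u)\le1/64$, and then $\|m(\bar u)-m(u^t)\|\le s\Delta/6$. By (4.1) and Lemma 4.2,
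$$J(u^{t+1})\le J(\bar u,m(u^t))\le J(\bar u)+\frac{\Delta^2}{36}\le\frac{J(u^t)+J(u^*)}2.$$
Each step thus at least halves the optimality gap. Lemma 4.2 also gives $\Delta^2\le\frac52(J(u^t)-J(u^*))$, so $m(u^t)$ converges geometrically to the anchor.

It remains to find a starting point when $\min J\le1/200$. Replace $s$ by $2^{j/2}s$, where $j\ge0$ is the least integer that makes this at least $8\operatorname{diam}(X)$. At that scale, $J(\mathbf 1)\le1/64$. The minimum of $J$ is at most $1/200$ at every scale above $s$, so three steps reduce the objective to at most $1/200+1/512<1/128$. Dividing the scale by $\sqrt2$ at most doubles the objective, which restores the bound $1/64$. After $j$ repetitions we have a valid starting point at scale $s$.
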